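# FIXED POINTS OF λ-POLICY ITERATION WITH STATE AGGREGATION: A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider approximate policy iteration for problems with two controls and discount factor $\alpha$. The Q-factors are evaluated by temporal differences with parameter $\lambda$, the features are indicators of groups of states, and stage $t$ of a trajectory receives weight $\beta^t$. We ask how hard it is to find a policy that is nearly greedy with respect to its own evaluation. The two classical cases $(\lambda,\beta)=(0,0)$ and $(1,\alpha)$ are tractable when no group has a very small initial probability. We show that for every other $(\lambda,\beta)\in[0,1]^2$, the fixed points can be the Nash equilibria of an arbitrary two-action game, and the problem is PPAD-complete at constant accuracy. Hardness holds for every $\lambda$ when evaluation uses a single ergodic trajectory, as in λ-LSPE and LSTD(λ). We also prove an unconditional separation. With $K$ groups of equal initial probability and $\alpha=\beta=1-1/K$, a small constant accuracy takes polynomially many simulated transitions if $\lambda=1$. If $\lambda\le 1-1/K$, every algorithm needs $2^{\Omega(K)}$ in the worst case.

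## 1. INTRODUCTION

In this paper, we study the computational cost of combining temporal-difference evaluation with policy improvement. The system has states $1,\ldots,n$ and controls $u\in\{0,1\}$. Applying $u$ at state $i$ costs $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. The Q-factors of a policy are

$$Q(i,u)=E\left[\sum_{t=0}^\infty\alpha^tg(i_t,u_t)\;\Big|\;i_0=i,\ u_0=u\right],$$

where $0<\alpha<1$. Approximate policy iteration fits them by a linear combination of features, and then moves toward a policy that is greedy for the fit. At a fixed point, the policy is greedy for its own evaluation. We call such a policy *stable*.

For a fixed policy, Nedić and Bertsekas [NeB03] show that λ-LSPE and LSTD(λ) converge for every $\lambda\in[0,1]$. Their first method comes from the λ-policy iteration of Bertsekas and Ioffe [BeI96], and the natural next goal is a convergent version in which the policy changes. The standard versions can oscillate (Bertsekas and Tsitsiklis [BeT96]), although randomized fixed points exist (de Farias and Van Roy [DeV00], Perkins and Pendrith [PeP02a]). Convergence is known when the policy is sufficiently insensitive to the weights (Perkins and Precup [PeP02b], Melo, Meyn, and Ribeiro [MMR08]). More recent work gives convergence to a bounded region [ZTL23], and examples with several attracting solutions [MeM26]. These results leave open whether a better designed method could reach a stable policy efficiently.

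We answer this question for state aggregation, the simplest linear architecture. Two schemes are known to work there. One-step evaluation with fixed sampling weights amounts to solving a smaller dynamic programming problem (Gordon [Gor95], Tsitsiklis and Van Roy [TsV96]). Monte Carlo evaluation with discounted on-policy weights computes a gradient (Jaakkola, Singh, and Jordan [JSJ95], Sutton et al. [SMS00], Russo [Rus23]). We prove that these two schemes are isolated. With any other $\lambda$ and sampling discount, and indeed any other mixture of multistep returns and weighting of stages, finding a stable policy is as hard as finding a Nash equilibrium. For the two usual on-policy weightings (with $\alpha\ge1/2$ in the discounted one), we locate the accuracy at which hardness begins, up to an absolute constant. We also prove an exponential lower bound on simulation for long horizons, which needs no complexity assumption.

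The closest precursor is Pendrith and McGarity [PeM98]. They show that optimal observation-based policies are equilibria under undiscounted Monte Carlo evaluation, and that this can fail with temporal differences or discounting. Nota and Thomas [NoT20] show that undiscounted sampling of discounted costs need not produce a gradient field. Neither paper bounds the complexity of finding a fixed point. Tewolde et al. [TOC23] determine that complexity for the gradient case, in the language of imperfect recall, and Anagnostides et al. [ACP26] prove PPAD-hardness for retraining under a general decision-dependent distribution. The lower bounds in [Lit94], [WAS21], and [KLL23] concern nearly optimal policies, whereas we require only stability. We use the hardness of Nash equilibria as a known result. Our contribution is the exact representation of games by single-controller problems, and the classification that follows.

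Our lower bounds are worst-case statements about architectures that do not represent the Q-factors exactly. They carry over to any class of linear architectures containing aggregation, while the upper bounds are specific to aggregation.

In Section 2, we define stable policies and state the classification. In Section 3, we state the bounds for simulation-based methods. Section 4 contains the constructions and the proofs of the lower bounds, and Section 5 the proofs of the upper bounds.

## 2. STABLE POLICIES

We allow $\sum_jp_{ij}(u)<1$. The missing probability corresponds to termination, after which all costs and features are zero. The initial state has distribution $\nu$.

The states are partitioned into groups $G_1,\ldots,G_K$. There is one weight $r(k,u)$ for each group and control, and the feature vectors are defined by

$$\phi(i,u)'r=r(k,u),\qquad\forall\ i\in G_k.$$

A policy is a vector $x\in[0,1]^K$. At each visit to $G_k$ it applies control 1 with probability $x_k$, independently of the past.

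We fix $\lambda,\beta\in[0,1]$, use the convention $0^0=1$, and write

$$\eta=\alpha\lambda,\qquad H=\frac1{1-\alpha},\qquad\rho=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}.$$

The sampling weight of state $i$ under policy $x$ is

$$\xi_x(i)=\sum_{t=0}^\infty\beta^tP_x[i_t=i].\tag{2.1}$$

**Assumption 2.1:**

(a) We have $|g(i,u)|\le1$ for all $i,u$, and $\nu_*=\min_k\nu(G_k)>0$.

(b) If $\beta=1$, the transition graph has no cycles.

Let $\phi_t=\phi(i_t,u_t)$, and let $d_t=g(i_t,u_t)+\alpha\phi_{t+1}'r-\phi_t'r$ be the temporal differences. The targets of the least-squares fit are

$$\begin{aligned}(T_xr)(i,u)&=\phi(i,u)'r+\sum_{s=0}^\infty\eta^sE_x[d_s\mid i_0=i,u_0=u]\\&=\sum_{s=0}^\infty\eta^sE_x\big[g(i_s,u_s)+\alpha(1-\lambda)\phi_{s+1}'r\mid i_0=i,u_0=u\big].\end{aligned}\tag{2.2}$$

The evaluation of $x$ is the solution $r_x$ of the projected equation

$$r(k,u)=\frac1{\xi_x(G_k)}\sum_{i\in G_k}\xi_x(i)(T_xr)(i,u),\qquad\forall\ k,u.\tag{2.3}$$

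The right-hand side is a maximum norm contraction of modulus $\rho\le\alpha$. Hence $r_x$ is unique, and $\|r_x\|_\infty\le H$, because $(1-\eta)(1-\rho)=1-\alpha$. Define

$$\Delta_k(x)=r_x(k,1)-r_x(k,0),\qquad R_k(x)=\max\big\{x_k\Delta_k(x),\,(x_k-1)\Delta_k(x)\big\}.$$

Thus $R_k(x)$ is the excess of the estimated cost of the policy's choice in $G_k$ over that of the greedy choice. We say that $x$ is *$\epsilon$-stable* if $R_k(x)\le\epsilon$ for all $k$, and *stable* if this holds with $\epsilon=0$.

### 2.1 Interpretations

A step of approximate λ-policy iteration selects a policy $x$ that is greedy for $r$, and replaces $r$ by the right-hand side of Eq. (2.3). Its fixed points, with ties broken by randomization, correspond to the stable policies. If the greedy choice is replaced by a softmax with temperature $\theta$, every fixed point is $\theta$-stable, since $|\Delta|/(1+e^{|\Delta|/\theta})\le\theta$. If it is replaced by exploration with probability $\theta$, every fixed point is $2H\theta$-stable. Our lower bounds therefore cover these variants for a sufficiently small constant $\theta$.

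The case $\beta=0$ gives sampling weights that do not depend on the policy, and $\beta=1$ gives equal weight to all simulated transitions. To cover a single infinite trajectory, we also consider *ergodic problems*. In these, Assumption 2.1 is replaced by the following conditions:

- There is no termination, and $|g|\le1$.
- Every policy has a unique invariant distribution, which gives positive probability to each group and is used in place of $\xi_x$.
- For $x\in(0,1)^K$, the chain of pairs $(i_t,u_t)$ is irreducible and aperiodic.

For such $x$, the chain of pairs satisfies the assumptions of [NeB03], and $r_x$ is the common limit of λ-LSPE, LSTD(λ), and TD(λ).

### 2.2 Representation of Games

We consider games with players $1,\ldots,N$, each having actions 0 and 1. A game is specified by $M$ *blocks*, each a set of $m\ge2$ players, and by a cost function $c_k^B:\{0,1\}^B\mapsto[0,1]$ for each block $B$ and each $k\in B$. Player $k$ belongs to $D_k$ blocks, where $1\le D_k\le D$, and pays the sum of the corresponding costs. After scaling, every two-action game has this form with a single block. The games with $m=2$ are called polymatrix games.

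Let the players act independently, with probabilities $x_1,\ldots,x_N$ of action 1. For a function $c$ of the actions, let $\partial_kc$ be the change in its expected value when the action of player $k$ is switched from 0 to 1. Put

$$h_k(x)=\sum_{B\ni k}\partial_kc_k^B.$$

The regret of player $k$ is $\max\{x_kh_k(x),(x_k-1)h_k(x)\}$. If all regrets are at most $\epsilon$, then $x$ is an $\epsilon$-Nash equilibrium.

We say that a problem *realizes the game with gain $\kappa>0$* if, for all policies $x$,

$$\Delta_k(x)=\kappa_k(x)h_k(x)\ \text{ with }\ \kappa_k(x)\ge\kappa\quad(k\le N),\qquad\Delta_k(x)=0\quad(k>N).$$

In that case, $x$ is stable if and only if its first $N$ components form a Nash equilibrium. If $x$ is $\epsilon$-stable, they form an $(\epsilon/\kappa)$-Nash equilibrium.

We call the pairs $(\lambda,\beta)=(0,0)$ and $(\lambda,\beta)=(1,\alpha)$ *exceptional*.

**Proposition 2.1:** If $(\lambda,\beta)$ is not exceptional, every two-action game is realized by a problem satisfying Assumption 2.1. For every $\lambda\in[0,1]$, it is also realized by an ergodic problem.

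On these problems, moving the policy toward the greedy one with stepsize $1/(t+1)$ is fictitious play. That process can cycle with only three players (Jordan [Jor93]).

### 2.3 Complexity Properties

Here the parameters $\alpha,\lambda,\beta$ are fixed rational numbers, and the input lists $p$, $g$, $\nu$, and the partition. Recall that PPAD is the class of search problems for which computing a Nash equilibrium is complete. The following is our main result.

**Proposition 2.2:** Let Assumption 2.1 hold.

(a) If $(\lambda,\beta)$ is exceptional, an $\epsilon$-stable policy can be found in time polynomial in the input size, $1/\nu_*$, and $1/\epsilon$.

(b) Otherwise, there is an $\epsilon>0$, depending only on $\alpha,\lambda,\beta$, for which finding an $\epsilon$-stable policy is PPAD-complete. Hardness holds even with deterministic transitions and $\nu_*\ge1/(4K)$.

An exactly optimal state-dependent policy for the same input can be found by linear programming. The difficulty in part (b) is therefore created by the approximation.

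The next proposition gives the order of the best attainable accuracy for the two usual on-policy weightings.

**Proposition 2.3:** There is an absolute constant $c_0>0$ with the following properties.

(a) Let $\beta=\alpha\ge1/2$ and $\lambda<1$, and consider problems satisfying Assumption 2.1 with $\nu_*\ge1/(4K)$. A $5\rho H$-stable policy can be found in polynomial time, while finding a $c_0\rho H$-stable policy is PPAD-hard.

(b) For $\beta=1$, and also for ergodic problems, finding a $c_0H$-stable policy is PPAD-hard for every $\alpha\in(0,1)$ and $\lambda\in[0,1]$. Every policy is $2H$-stable.

Other multistep schemes do not help. Let $\{\beta_t\}$ and $\{\lambda_s\}$ be rational sequences with

$$\beta_0=1,\qquad\beta_t\ge0,\qquad1=\lambda_0\ge\lambda_1\ge\cdots\ge0.$$

Replace $\beta^t$ by $\beta_t$ in Eq. (2.1), and $\eta^s$ by $\eta_s=\alpha^s\lambda_s$ in the first line of Eq. (2.2). This includes every convex combination of multistep returns. Whenever the weights $\xi_x$ are finite, Eq. (2.3) has a unique solution, since the contraction modulus is at most $\sum_s\alpha^{s+1}(\lambda_s-\lambda_{s+1})\le\alpha$.

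**Proposition 2.4:** Suppose that $(\lambda_s,\beta_s)_{s\ge0}$ is not the sequence $(\lambda^s,\beta^s)_{s\ge0}$ of an exceptional pair. Then there is an $\epsilon>0$, depending only on $\alpha$ and the two sequences, for which finding an $\epsilon$-stable policy is PPAD-hard.

## 3. SIMULATION-BASED METHODS

In this section, the number of states may be too large to list, and we count simulated transitions. For the upper bound, the simulator starts trajectories from $\nu$, accepts controls, and reports only groups and costs.

**Proposition 3.1:** Let Assumption 2.1 hold, and let $(\lambda,\beta)$ be exceptional. Given $\nu_*$, an $\epsilon$-stable policy can be found with probability at least $2/3$, using a number of transitions that is polynomial in $H$, $1/\nu_*$, and $1/\epsilon$, and independent of $n$.

For the lower bound, we give the algorithm more. It knows the states, transition probabilities, and partition, and it may query $g(i,u)$ at any pair it chooses. Its computation is unrestricted.

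**Proposition 3.2:** There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $K$, and all $\alpha,\lambda,\beta$ with $\beta\ne\alpha\lambda$. There is a family of problems that satisfy Assumption 2.1, differ only in their costs, and have $K$ groups, $\nu_*=1/K$, and fewer than $2K$ stages. Any randomized algorithm that, on each of them, finds with probability at least $2/3$ a policy satisfying

$$\frac1K\sum_kR_k(x)\le c_1\big|\beta^K-(\alpha\lambda)^K\big|\tag{3.1}$$

makes at least $2^{c_1K}$ queries in the worst case. The same bound, with $\beta=1$, holds for a family of ergodic problems with $K+1$ groups.

In the ergodic case, the right-hand side of Eq. (3.1) exceeds $c_1/2$ whenever $K\ge H$. Thus no choice of stepsizes, exploration, or reuse of data lets a method reach constant accuracy in fewer than exponentially many transitions on all such problems.

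If $\alpha=\beta=1-1/K$ and $\lambda\le1-1/K$, the right-hand side exceeds $c_1/7$. On the same problems with $\lambda=1$, Proposition 3.1 gives a bound polynomial in $K$. This is an exponential separation between temporal-difference and Monte Carlo policy iteration, each measured against its own fixed points.

## 4. PROOFS OF THE LOWER BOUNDS

We first give three constructions that realize games, and then combine them with two known theorems. The first theorem is due to Rubinstein [Rub18]. For the second, see Rubinstein [Rub16], and Babichenko and Rubinstein [BaR22], who prove a stronger statement about communication.

**Theorem 4.1:** There is an absolute constant $\epsilon_1>0$ such that finding an $\epsilon_1$-Nash equilibrium of a two-action game with $m=2$ and $D=3$ is PPAD-hard.

**Theorem 4.2:** There are absolute constants $\epsilon_2,c_2>0$ such that the following holds for all sufficiently large $N$. Suppose that a randomized algorithm, on every $N$-player two-action game with costs in $[0,1]$, finds with probability at least $2/3$ a vector $x$ at which at least $(1-\epsilon_2)N$ players have regret at most $\epsilon_2$. Then it queries at least $2^{c_2N}$ cost values in the worst case.

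In each construction, $\nu$ is uniform on a specified set of starting states, and we keep only the states reachable from them. We use the following consequence of Eq. (2.3):

$$\xi_x(G_k)\Delta_k(x)=\sum_{i\in G_k}\xi_x(i)\big((T_xr_x)(i,1)-(T_xr_x)(i,0)\big).\tag{4.1}$$

Suppose that the sequence of groups visited after state $i$ does not depend on the controls. Then the terms of Eq. (2.2) that involve $r$ cancel in the difference at $i$, and only the costs contribute. If the control has no effect at any state of a group, then $\Delta_k=0$ for that group.

**Lemma 4.1:** If $\beta\ne\eta$, every game is realized with gain $|\beta^m-\eta^m|/(2D)$ by a deterministic problem with $N$ groups, $2m-1$ stages, at most $mM2^{2m-1}$ states, and $\nu_*\ge1/(DN)$.

**Proof:** The players of a block act in cyclic order. We choose the costs so that the contributions of the other players' cost functions telescope, much as in reward shaping [NHR99].

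Fix a cyclic order on each block, and write $k+s$ for the player $s$ places after $k$. There is a starting state for each pair $(B,j)$ with $j\in B$. Its trajectory has stages $t=0,\ldots,2m-2$. The state at stage $t$ records $B$, $j$, $t$, and all earlier controls, and it belongs to the group of player $j+t$.

There is no cost before stage $m-1$. For $t\ge m-1$, the controls $u_{t-m+1},\ldots,u_t$ contain one action for each player of $B$, so they form a vector $w_t\in\{0,1\}^B$. The cost at stage $t$ is

$$\sigma\big(\beta\,c^B_{j+t}(w_t)-\eta\,c^B_{j+t+1}(w_t)\big),\qquad\sigma=\operatorname{sgn}(\beta-\eta),\tag{4.2}$$

which lies in $[-1,1]$.

The sequence of groups does not depend on the controls, so only costs contribute to Eq. (4.1). Fix $k$, a block $B\ni k$, and a stage $t\ge m-1$. For each $s=0,\ldots,m-1$, exactly one starting player $j$ makes $k$ act at stage $t-s$. That visit has weight $\beta^{t-s}/(mM)$, and the cost at stage $t$ enters its target with factor $\eta^s$. Earlier visits do not affect $w_t$, and the components of $w_t$ are independent. Hence the contribution of block $B$ and stage $t$ is

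$$\frac\sigma{mM}\sum_{s=0}^{m-1}\beta^{t-s}\eta^s\big(\beta\,\partial_kc^B_{k+s}-\eta\,\partial_kc^B_{k+s+1}\big)=\frac{\beta^{t-m+1}}{mM}\,|\beta^m-\eta^m|\,\partial_kc_k^B,$$

where the sum telescopes and $k+m=k$. We also have

$$\xi_x(G_k)=\frac{D_k}{mM}\sum_{t=0}^{2m-2}\beta^t.$$

Summing over $t$ and $B$, we obtain

$$\Delta_k(x)=\frac{\sum_{t=0}^{m-1}\beta^t}{\sum_{t=0}^{2m-2}\beta^t}\cdot\frac{|\beta^m-\eta^m|}{D_k}\,h_k(x).$$

The first fraction is at least $1/2$. Finally, $\nu(G_k)=D_k/(mM)\ge1/(DN)$. **Q.E.D.**

This construction gives nothing on the segment $\beta=\alpha\lambda$, which joins the two exceptional pairs. There we use the terms of Eq. (2.2) that involve $r$.

**Lemma 4.2:** If $0<\beta<1$ and $\lambda<1$, every game is realized with gain

$$\frac{\rho H\beta^{m-1}}{(D+2)\big(1+2D(m-1)\big)}$$

by a deterministic problem with $3N$ groups, $O(mM2^m)$ states, and $\nu_*\ge1/\big((2D+3)N\big)$.

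**Proof:** We store a multiple of $h_k(x)$ in the weight of an auxiliary group, which player $k$ can choose to enter.

For each player $k$, add two groups $G_k^+$ and $G_k^-$. All their states are absorbing, with a cost per stage that does not depend on the control. All other states are cost-free. There are three kinds of starting states.

(i) For each block $B$, each $k\in B$, and each sign $\pm$, a trajectory visits the groups of the other $m-1$ players of $B$ in a fixed order, recording their controls $w$. At stage $m-1$ it enters a state of $G_k^\pm$ with cost per stage
$$\pm\big(c_k^B(1,w)-c_k^B(0,w)\big),$$
where the first argument is the action of $k$.

(ii) Each group $G_k^\pm$ contains a cost-free starting state $z_k^\pm$.

(iii) Each group $G_k$ contains a starting state at which control 1 leads to $z_k^+$ and control 0 terminates.

The number of starting states is $Z=2mM+3N\le(2D+3)N$, which gives the bound on $\nu_*$.

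The two weights of $G_k^+$ have a common value $v_k$. At a state of this group with cost $c$ per stage, the target (2.2) is $c/(1-\eta)+\rho v_k$. Thus, by Eq. (2.3), $v_k$ equals $H$ times the $\xi_x$-weighted average cost in the group. Entering an absorbing state at stage $t$ contributes a weight proportional to $\beta^t$, so

$$v_k=\frac{H\beta^{m-1}h_k(x)}{1+\beta x_k+D_k\beta^{m-1}}.$$

Now consider Eq. (4.1) for $G_k$. Along trajectories of kind (i), the sequence of groups is fixed, so only costs contribute. These trajectories come in pairs with equal weights and opposite costs, and their contributions cancel. The state of kind (iii) contributes $\rho v_k/Z$. Hence

$$\Delta_k(x)=\frac{\rho v_k}{Z\,\xi_x(G_k)}.$$

Since $Z\xi_x(G_k)\le1+2D(m-1)$, the result follows. **Q.E.D.**

The third construction applies to the general sequences of Proposition 2.4, and it can produce a gain of order $H$.

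**Lemma 4.3:** Let $t\ge0$, $s\ge1$, and $\ell\ge1$ be integers, and put

$$a=\beta_t\eta_s,\qquad b=\beta_{t+s},\qquad S=1+\alpha+\cdots+\alpha^\ell.$$

If $a\ne b$, every game with $m=2$ and $D=3$ is realized with gain

$$\frac{S|b-a|}{1+3(\beta_t+\beta_{t+s})}$$

by a deterministic problem without cycles, with $O\big(N(t+s+\ell)\big)$ states and $\nu_*\ge1/(4K)$.

**Proof:** For each block $B$ and each ordering $(j,k)$ of its two players, introduce a trajectory that is in $G_j$ at stage $t$ and in $G_k$ at stage $t+s$. At the other stages before $t+s$, it is in an idle group, where the control has no effect. The state records the control of $j$.

Let $w$ be the pair of controls of $j$ and $k$, and define

$$c(w)=\operatorname{sgn}(b-a)\,\frac{b\,c_k^B(w)-a\,c_j^B(w)}{\max\{a,b\}}\in[-1,1].$$

There is no cost before stage $t+s$. The cost $c(w)$ is paid at that stage and at each of $\ell$ further *payment states*, after which the trajectory terminates. The payment states record $(B,j,k,w)$, and each forms a group by itself.

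The starting states are the first states of these $2M$ trajectories, all payment states, and one cost-free, immediately terminating state in each remaining group. Their number is $Z=2M+K\le4K$.

By backward induction in Eq. (2.3), the weights of each payment state equal its exact cost-to-go. The temporal differences at payment states therefore vanish. It follows that the target at stage $t+s$ is $Sc(w)$. The target at stage $t$ is the expected value of $\eta_sSc(w)$, plus terms that do not depend on the control of $j$.

The two orderings of $B$ thus contribute to Eq. (4.1), for player $k$, the amount

$$\frac{S\operatorname{sgn}(b-a)}{Z\max\{a,b\}}\Big(b\big(b\,\partial_kc_k^B-a\,\partial_kc_j^B\big)+a\big(b\,\partial_kc_j^B-a\,\partial_kc_k^B\big)\Big)=\frac{S|b^2-a^2|}{Z\max\{a,b\}}\,\partial_kc_k^B.$$

We sum over the blocks and use

$$Z\xi_x(G_k)=1+D_k(\beta_t+\beta_{t+s}),\qquad|b^2-a^2|\ge|b-a|\max\{a,b\}.$$

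This gives the stated gain. **Q.E.D.**

**Lemma 4.4:** Let $\beta_t=1$ and $\lambda_s=\lambda^s$ for all $t$ and $s$. By adding one state and one group, the problems of Lemmas 4.1 and 4.3 can be made ergodic without changing the functions $\Delta_k$.

**Proof:** Replace termination by a move to a new cost-free state 0, which forms its own group. Under either control, state 0 is retained with probability $1/2$, and otherwise the next state is drawn from $\nu$.

Every state leads to state 0 within a bounded number of stages, so each policy has a unique invariant distribution. On the old states, it is proportional to the expected number of visits per cycle, which is $\xi_x$. For $x\in(0,1)^K$, all state-control pairs are reachable from state 0, and the self-transition gives aperiodicity.

In Lemma 4.1, the controls affect neither the sequence of groups nor the costs of later cycles, so the calculation is unchanged.

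In Lemma 4.3, Eq. (2.3) says that the $\eta$-discounted sum of expected temporal differences from any payment state onward is zero. These terms again drop out of the earlier targets. At the last payment state, the weight is $c(w)+\alpha V$, with $V$ independent of $w$. At each earlier payment state, it is $c(w)$ plus $\alpha$ times the next weight. Thus $Sc(w)$ is replaced by $Sc(w)+\alpha^{\ell+1}V$, and the added constant cancels in Eq. (4.1). **Q.E.D.**

We can now prove the representation and hardness results.

**Proof of Proposition 2.1:** If $\beta\ne\alpha\lambda$, apply Lemma 4.1. If $\beta=\alpha\lambda$ and the pair is not exceptional, then $0<\lambda<1$ and $0<\beta<1$, so Lemma 4.2 applies. For ergodic problems, apply Lemma 4.1 with $\beta=1>\eta$, followed by Lemma 4.4. **Q.E.D.**

**Proof of hardness in Propositions 2.2–2.4:** Take a game with $m=2$ and $D=3$. All three constructions take polynomial time, are deterministic, and have $\nu_*\ge1/(4K)$. If the gain is $\kappa$, then by Theorem 4.1, finding a $\kappa\epsilon_1$-stable policy is PPAD-hard. It remains to bound the gain in each case.

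For Proposition 2.2(b), Lemma 4.1 gives gain $|\beta^2-\eta^2|/6$ when $\beta\ne\eta$. In the remaining cases, Lemma 4.2 gives gain $\rho H\beta/35$.

For Proposition 2.3(a), Lemma 4.2 with $\beta=\alpha\ge1/2$ gives gain at least $\rho H/70$. For part (b), apply Lemma 4.3 with $t=0$ and $s=\ell=\lceil H\rceil$, and in the ergodic case Lemma 4.4. Since $\alpha^{\lceil H\rceil}\le e^{-1}$, the gain is at least $(1-e^{-1})^2H/7\ge H/20$. We may therefore take $c_0=\epsilon_1/70$.

For Proposition 2.4, Lemma 4.3 applies unless

$$\beta_t\eta_s=\beta_{t+s},\qquad\forall\ t\ge0,\ s\ge1.$$

If this relation holds, then $t=0$ gives $\eta_s=\beta_s$, and $s=1$ gives $\beta_t=\beta_1^t$. The sequences are then geometric, with $\lambda=\lambda_1$ and $\beta=\alpha\lambda$. This pair is not exceptional by hypothesis, so Proposition 2.2(b) applies. **Q.E.D.**

**Proof of Proposition 3.2:** Apply Lemma 4.1 to an arbitrary game with $N=K$ players, viewed as one block. Then $m=K$, $D=1$, $\nu_*=1/K$, and the gain is $|\beta^K-\eta^K|/2$. Only the costs depend on the game. By Eq. (4.2), each cost query can be answered with two queries to the game.

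At a policy satisfying Eq. (3.1), the players' average regret is at most $2c_1$. If $2c_1\le\epsilon_2^2$, at most $\epsilon_2K$ players have regret greater than $\epsilon_2$. By Theorem 4.2, the algorithm makes at least $2^{c_2K}/2$ queries in the worst case. The result follows with $c_1=\min\{\epsilon_2^2,c_2\}/2$ and $K$ large. Lemma 4.4 gives the ergodic version, in which the additional group has $R_k=0$. **Q.E.D.**

## 5. PROOFS OF THE UPPER BOUNDS

The algorithms for the exceptional pairs follow the known approaches cited in Section 1. We give proofs to obtain bounds for the present notion of accuracy.

**Proof of Propositions 2.2(a) and 3.1:** Note that $K\le1/\nu_*$.

First let $(\lambda,\beta)=(0,0)$, so that $\xi_x=\nu$. Define a problem with $K$ states by

$$\bar g(k,u)=\sum_{i\in G_k}\frac{\nu(i)}{\nu(G_k)}g(i,u),\qquad\bar p_{kl}(u)=\sum_{i\in G_k}\frac{\nu(i)}{\nu(G_k)}\sum_{j\in G_l}p_{ij}(u).$$

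Equation (2.3) says that $r_x$ is the vector of Q-factors of $x$ in this problem. An optimal policy for it is therefore stable, and can be found by linear programming.

With a simulator, polynomially many one-stage trajectories estimate every $\bar g(k,u)$ within $\delta$, and every row of $\bar p$ within $\delta$ in the $\ell_1$ norm, with probability at least $2/3$. The Q-factors of any policy in the estimated problem are then in error by at most $H(1+\alpha H)\delta=H^2\delta$. An optimal policy of the estimated problem is thus $2H^2\delta$-stable, and we take $\delta=\epsilon/(2H^2)$.

Next let $(\lambda,\beta)=(1,\alpha)$. The targets (2.2) are now the exact Q-factors of $x$. Let $P$, $g_x$, and $J=(I-\alpha P)^{-1}g_x$ be the transition matrix, expected stage cost, and cost-to-go of $x$, and put $C(x)=\nu'J$. Both $P$ and $g_x$ are affine in $x$. With dots denoting derivatives with respect to $x_k$,

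$$\dot J=(I-\alpha P)^{-1}(\dot g_x+\alpha\dot PJ),\qquad\ddot J=2\alpha(I-\alpha P)^{-1}\dot P\dot J.$$

The vector $\dot g_x+\alpha\dot PJ$ has components $Q(i,1)-Q(i,0)$ on $G_k$ and zero elsewhere. Since $|Q|\le H$ and $\|\dot P\|_\infty\le2$, we obtain

$$\frac{\partial C}{\partial x_k}=\xi_x(G_k)\Delta_k(x),\qquad\left|\frac{\partial^2C}{\partial x_k^2}\right|\le8H^3.\tag{5.1}$$

Let $\theta=1/\lceil16H^3/(\nu_*\epsilon)\rceil$, and start at $x=0$. At each iteration, compute estimates $\hat\Delta_k$ within $\epsilon/4$ of $\Delta_k(x)$, and make one of the following moves if possible:

- Decrease $x_k$ by $\theta$, for some $k$ with $x_k>0$ and $\hat\Delta_k>3\epsilon/4$.
- Increase $x_k$ by $\theta$, for some $k$ with $x_k<1$ and $\hat\Delta_k<-3\epsilon/4$.

If neither move is possible, $x$ is $\epsilon$-stable. By Eq. (5.1) and $\xi_x(G_k)\ge\nu_*$, each move reduces $C$ by at least

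$$\frac{\theta\nu_*\epsilon}2-4H^3\theta^2\ge\frac{\theta\nu_*\epsilon}4.$$

Since $|C|\le H$, there are at most $8H/(\theta\nu_*\epsilon)$ moves.

For an explicit problem, $\Delta_k(x)$ is computed by solving linear equations. With a simulator, run the policy up to an independent time $\tau$ with $P[\tau=t]=(1-\alpha)\alpha^t$. With probability at least $\nu_*/H$, the state reached is in $G_k$, and its conditional distribution is proportional to $\xi_x$. Applying $u$ there and continuing with $x$ gives a discounted cost with mean $r_x(k,u)$ and magnitude at most $H$. Truncating after $O\big(H\log(2+H/\epsilon)\big)$ stages changes it by at most $\epsilon/16$. Hoeffding's inequality and a union bound over the groups, controls, and iterations give the required estimates from polynomially many transitions. **Q.E.D.**

**Proof of the upper bounds in Proposition 2.3:** The exact Q-factors of $x$ satisfy the second line of Eq. (2.2), with $Q$ in place of both $T_xr$ and $\phi'r$. Subtracting, we obtain

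$$\big|(T_xr_x)(i,u)-Q(i,u)\big|\le2\rho H.$$

Averaging over a group shows that, for $\beta=\alpha$, the evaluations with parameters $\lambda$ and 1 differ by at most $2\rho H$. The corresponding values of $R_k$ differ by at most $4\rho H$. Hence a $\rho H$-stable policy for the pair $(1,\alpha)$, which Proposition 2.2(a) provides, is $5\rho H$-stable for $(\lambda,\alpha)$. The last assertion of part (b) follows from $\|r_x\|_\infty\le H$. **Q.E.D.**

It remains to show membership in PPAD. We use the following special case of Proposition 2.2 of Etessami and Yannakakis [EtY10].

**Theorem 5.1:** Suppose that each input specifies a mapping $F:[0,1]^K\mapsto[0,1]^K$ that can be evaluated at rational points in polynomial time, and whose Lipschitz constant is at most $2^{q}$, with $q$ polynomial in the input size. Then finding $x$ with $\|F(x)-x\|_\infty\le\delta$, for a given rational $\delta>0$, is in PPAD.

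**Proof of membership in Proposition 2.2(b):** Let $F_k(x)$ be the projection of $x_k-\Delta_k(x)$ on $[0,1]$. It can be evaluated by solving linear equations.

If $\|x-y\|_\infty=\zeta$, the two policies can be coupled so that their first $t$ controls differ with probability at most $t\zeta$. Therefore

$$\|\xi_x-\xi_y\|_1\le2\zeta\sum_tt\beta^t,$$

where the sum is restricted to $t<n$ if $\beta=1$. Normalizing within a group multiplies this bound by at most $2/\nu_*$. For $\|r\|_\infty\le H$, we have $\|T_xr\|_\infty\le H$, and the same coupling gives $\|T_xr-T_yr\|_\infty\le4H^3\zeta$. Since Eq. (2.3) is a contraction of modulus at most $\alpha$, it follows that $r_x$ and $F$ have Lipschitz constants polynomial in $n$ and $1/\nu_*$. Theorem 5.1 applies.

Suppose that $\|F(x)-x\|_\infty\le\epsilon/(2H)$. If $\Delta_k(x)\ge0$, then $\min\{x_k,\Delta_k(x)\}\le\epsilon/(2H)$. Both numbers are at most $2H$, so $R_k(x)=x_k\Delta_k(x)\le\epsilon$. The case $\Delta_k(x)<0$ is symmetric. Thus $x$ is $\epsilon$-stable. **Q.E.D.**
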